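# Asymptotic normality of conditional mean residual life estimators with censored data: sharp bandwidth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** The conditional mean residual life (MRL) function depends on the whole right tail of the lifetime, where smoothing over covariates is least reliable. We study which bandwidths $h$ allow a centered normal limit at rate $\sqrt{nh^q}\to\infty$, when there are $q$ covariates, the observed distribution has smoothness $s\le2$ in them, and the asymptotic variance is finite. For the product-limit estimator of McLain and Ghosh, $nh^{q+s}\to0$ is sufficient under a mild tail condition, and an example shows that it cannot be weakened. The example contradicts the published condition $nh^5\to0$. We then construct an estimator whose bandwidth varies with age. Suitably tuned, it has the same Gaussian limit, as a process on compact age intervals, whenever $nh^q\omega_n^2\to0$, where $\omega_n$ is an explicit tail integral. If the conditional probability of censoring stays away from zero and one, no estimator has this limit locally uniformly for any other bandwidth sequence.

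**Keywords** Asymptotic normality · Bandwidth · Covariates · Mean residual life · Right censoring

## 1 Introduction

The mean residual life (MRL) function summarizes a lifetime $T$ by the time that a survivor to age $t$ can expect to have left. Given covariates $Z=z\in\mathbb R^q$, it is

$$m(t|z)=E[T-t\mid T>t,Z=z]=\int_t^\infty\frac{S_T(u|z)}{S_T(t|z)}\,du,\tag{1}$$

where $S_T(\cdot|z)$ is the conditional survival function and $0/0=0$. Even at a small age $t$, this quantity involves ages at which almost nobody remains under observation.

McLain and Ghosh (2011) estimate (1) from right censored data by inserting the kernel product-limit estimator of Beran (1981). Their Theorem 1 states that, for $q=1$ and bounded lifetimes, the estimator is asymptotically normal at each $t$ if $nh^5\to0$ and $(\log n)^3/(nh)\to0$. Such bandwidth conditions come from the theory of Beran's estimator on intervals where the probability of being at risk is bounded below (Dabrowska 1987; González-Manteiga and Cadarso-Suárez 1994; Van Keilegom and Veraverbeke 1997). Residual life functionals of that estimator were also studied by Veraverbeke (2008). Zhao et al (2020) obtain pointwise normality in an index model, assuming that the censoring survival function is bounded away from zero at the end of follow-up. Without covariates, the whole tail has been treated by Gill (1983), Stute (1995), Akritas (2000) and Dobler (2019), but then there is no smoothing bias. To our knowledge, the effect of the tail on the admissible bandwidths has not been determined.

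In this paper we show that the theorem of McLain and Ghosh fails as stated, even when its variance is finite. For their estimator the condition $nh^5\to0$ has to be replaced by $nh^3\to0$. We then propose an estimator with the same limit on a strictly larger range of bandwidths. Under a nondegeneracy condition on the censoring, we prove that no estimator can enlarge this range locally uniformly. The range contains every $h$ with $nh\to\infty$ and $nh^5\to0$ exactly when a tail integral with exponent $5/3$ converges. The limit theorems hold for processes on compact age intervals, for any number of covariates, and for unbounded lifetimes.

Section 2 describes the limitations of a fixed bandwidth. Section 3 presents the new estimator and its asymptotic properties. Section 4 works out two examples, and Sect. 5 discusses what remains open. The regularity conditions (B0)–(B3) and all proofs are in the appendix.

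## 2 Fixed bandwidth estimation of the conditional MRL function

We observe $n$ independent copies of $(X,\delta,Z)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$, and $C$ is independent of $T$ given $Z$. Let $S_X(t|w)=\Pr(X>t|Z=w)$ and $H(t|w)=\Pr(X\le t,\delta=1|Z=w)$, and let $f_Z$ be the density of $Z$. The exponent $s\in(0,2]$ measures the smoothness of these functions in $w$, as specified in (B1). Bounded second derivatives give $s=2$.

The point $z$ is fixed and is dropped from the notation. We write $S=S_T(\cdot|z)$ and $\tau=\inf\{t:S(t)=0\}\le\infty$. For a bandwidth sequence $h=h_n\to0$, put $N=nh^q$.

For a kernel $K$ and a bandwidth $b$, define

$$\hat R_b(t)=\sum_iK\Big(\frac{Z_i-z}{b}\Big)I(X_i\ge t),\qquad \hat H_b(t)=\sum_iK\Big(\frac{Z_i-z}{b}\Big)\delta_iI(X_i\le t).$$

The generalized product-limit estimator (GPLE) is $S^P(t)=\prod_{u\le t}\{1-\Delta\hat H_h(u)/\hat R_h(u)\}$. We set it to zero from the last observation of positive weight onward. Inserting it in (1) gives $m^P$.

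Let

$$A(t)=\int_t^\infty S(u)\,du,\qquad V(t)=\int_t^\tau\frac{A^2\,dH}{S_X^2},\qquad\sigma^2=\frac{\int K^2}{f_Z(z)}.$$

With $B$ a standard Brownian motion, the property that we seek for an estimator $\hat m$ is

$$\sqrt N(\hat m-m)\to^d\frac{\sigma B\{V(\cdot)\}}{S(\cdot)}\quad\text{in }\ell^\infty[0,t_1],\text{ for every }t_1<\tau.\tag{2}$$

The variance at $t$ is $\Phi(t)=\sigma^2V(t)/S(t)^2$, which agrees with formula (11) of McLain and Ghosh. Indeed, with $D(t)=\int_0^tdH/S_X^2$, the two integrals in that formula add up to

$$\int_t^\infty\!\!\int_t^\infty S(u)S(u')D(u\wedge u')\,du\,du'=A(t)^2D(t)+V(t).$$

Thus $V(0)<\infty$ says only that the limiting variance is finite.

The tail will enter through

$$a(p)=\int_0^\infty S(u)\,I\{S_X(u)\le p\}\,du,\qquad p>0.$$

This is the part of the life expectancy that accrues at ages where the probability of being at risk is at most $p$.

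**Theorem 1** *(Fixed Bandwidth) Assume (B2) and $N\to\infty$.*

*(I) Suppose that (B0) and (B1) hold, $V(0)<\infty$, and $a(p)=o(p^{1/2})$ as $p\to0$. If $nh^{q+s}\to0$, then $m^P$ satisfies (2).*

*(II) For every $q$ and $s$ there is a distribution meeting the assumptions of (I) with the following property. Whenever $\limsup nh^{q+s}>0$, the sequence $\sqrt N\{m^P(t)-m(t)\}$ is unbounded in probability for every $t<\tau$. For $q=1$ and $s=2$, this distribution also satisfies conditions (A0)–(A3) of McLain and Ghosh (2011).*

The condition on $a$ is the analogue of the condition that Gill (1983) uses to neglect the area beyond the largest observation. Part (II) holds however $S^P$ is continued beyond the last observation of positive weight. With $h=n^{-1/4}$ and the Epanechnikov kernel, it is a counterexample to Theorem 1 of McLain and Ghosh. The difficulty is that a smoothing bias of order $h^s$ becomes a large relative error once $S_X(t)$ is itself of order $h^s$.

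## 3 Age-dependent bandwidth estimation of the conditional MRL function

A *schedule* consists of knots $0=x_0\le\dots\le x_J$ and bandwidths $b_0,\dots,b_{J-1}$. With $I_j=(x_j,x_{j+1}]$, it defines the survival function

$$\hat S(t)=I(t<x_J)\prod_{j<J}\ \prod_{u\in I_j,\,u\le t}\Big\{1-\frac{\Delta\hat H_{b_j}(u)}{\hat R_{b_j}(u)}\Big\},\tag{3}$$

and, through (1), an MRL estimate $\hat m$. We choose the schedule from the data. Put

$$\kappa=\frac{2s+q}{s+q},\qquad\varepsilon=n^{-s/(s+q)}.$$

Take a tuning sequence $k=k_n\to\infty$ with $k\varepsilon\to0$, and let $J$ be the largest integer with $2^{-J}\ge k\varepsilon$. Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

1. From one half, compute the risk function $\tilde R$ and the GPLE $\tilde S$ with the pilot bandwidth $n^{-1/(s+q)}$. Set $x_j=\inf\{t\ge0:\tilde R(t+)\le2^{-j}\tilde R(0)\}$.

2. Compute
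$$\tilde A_j=\int_{x_j}^{x_J}\tilde S,\qquad\tilde\omega=\Big(\varepsilon\sum_{j<J}2^j\tilde A_j^\kappa\Big)^{1/\kappa},\qquad g_j=\Big(\frac{1+\tilde A_j/\tilde\omega}{n}\Big)^{1/(s+q)}.\tag{4}$$

3. Let $\ell$ be the number of indices $0\le j<J$ with $g_j\ge h$ and $2^j\le N^{1/4}$. Set $b_j=h$ for $j<\ell$ and $b_j=g_j$ for $j\ge\ell$.

4. Compute $\hat m$ from the other half with this schedule. If $\tilde\omega=0$, set $\hat m=0$.

Repeat with the halves exchanged, and let $m^*$ be the average of the two estimates. Let $m^{**}$ be the version that uses $\ell=0$, and so does not involve $h$. Both have the shape of an MRL function: they are nonnegative and right continuous, they become nondecreasing when $t$ is added, and they stay at zero after reaching it.

Before age $x_\ell$, the curve (3) is the usual GPLE. Afterwards the bandwidth decreases with age, although the data become scarcer. For $q=1$ and $s=2$ it is roughly proportional to the cube root of the remaining area $A(t)$. Patschkowski and Rohde (2016) showed that smaller bandwidths are appropriate where a density is small. Rule (4) instead balances bias and variance over all ages jointly. The exchange of the two halves is the device of Schick (1986).

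The accuracy of the method is governed by

$$\omega_n=\Big\{\varepsilon\int_\varepsilon^\infty\frac{a(p)^\kappa}{p^2}\,dp\Big\}^{1/\kappa}.\tag{5}$$

Since $\omega_n^\kappa=\int_0^1a(\varepsilon/u)^\kappa du$, we have $\omega_n\to0$ under (B0). Also $\omega_n\ge m(0)\,n^{-s/(2s+q)}$.

**Lemma 1** *(Consistency) Under (B0)–(B2), if $k\to\infty$ and $k\varepsilon\to0$, then $m^{**}(t)-m(t)=O_P(k^{1/\kappa}\omega_n)$ for every $t<\tau$.*

This lemma does not require a finite variance. Our main result is the following.

**Theorem 2** *(Asymptotic Normality) Assume (B0)–(B2) and $V(0)<\infty$. Suppose that*

$$nh^q\to\infty\qquad\text{and}\qquad nh^q\omega_n^2\to0,\tag{6}$$

*and let $k\to\infty$ slowly enough that $k^{2/\kappa}nh^q\omega_n^2\to0$. Then $m^*$ satisfies (2). Moreover, computed from either half of the sample,*

$$\hat V=\hat R_h(0)\int_0^{x_\ell}\Big(\int_u^\infty\hat S\Big)^2\frac{d\hat H_h(u)}{\hat R_h(u)^2}\to^pV(0).$$

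Write $K_i=K\{(Z_i-z)/h\}$ for $i\le n$, and let $c_\gamma$ be the $1-\gamma$ quantile of $\sup_{[0,1]}|B|$. By Theorem 2, the band

$$m^*(t)\pm c_\gamma\frac{(\hat V\sum_iK_i^2)^{1/2}}{\hat S(t)\sum_iK_i},\qquad0\le t\le t_1,$$

has limiting coverage at least $1-\gamma$. It has the form of the band of Hall and Wellner (2017) for complete data without covariates.

Under an integral condition, every undersmoothing bandwidth is allowed and $k$ can be given explicitly.

**Corollary 1** *Assume (B0)–(B2) and*

$$\int_0^1a(p)^\kappa p^{-2}\,dp<\infty.\tag{7}$$

*If $nh^q\to\infty$ and $nh^{q+2s}\to0$, then $m^*$ with $k=|\log(nh^{q+2s})|$ satisfies (2).*

The next result shows that (6) cannot be relaxed by changing the estimator. Condition (B3) keeps $\Pr(\delta=1|X,Z)$ away from zero and one for $Z$ near $z$.

**Theorem 3** *(Optimality) Let the distribution $P$ satisfy (B0), (B1) and (B3), and fix $t<\tau$. There are $c,c'>0$ such that, for each sufficiently small $\lambda>0$ and all large $n$, there is a distribution $P_n$ with the following properties. It satisfies (B0), and (B1) with $2L$ in place of $L$. It gives $(X,Z)$ the same law as $P$ does. Its survival and MRL functions at $z$ satisfy $S/2\le S_n\le S$ and*

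$$m(t)-m_n(t)\ge c\lambda^s\omega_n,\qquad d_{TV}(P_n^{\otimes n},P^{\otimes n})\le c'\lambda^{s+q/2},\tag{8}$$

*where the total variation distance refers to the observed samples. Suppose in addition that (B2) holds, $V(0)<\infty$ and $N\to\infty$.*

*(I) If $\limsup N\omega_n^2>0$, then for small $\lambda$ there is no estimator of the MRL at $t$ whose error, multiplied by $\sqrt N$, tends to $\mathcal N(0,\Phi(t))$ under both $P$ and $P_n$.*

*(II) If $N\omega_n^2\to0$, the estimator $m^*$ of Theorem 2 has this property.*

If (7) fails, then $n^{s/(2s+q)}\omega_n\to\infty$. The choice $N=\omega_n^{-2}$ then satisfies $nh^{q+2s}\to0$ and falls under (I). In this sense (7) is necessary in Corollary 1 when (B3) holds.

## 4 Examples

Take $q=1$ and $s=2$, so that $\kappa=5/3$ and $\varepsilon=n^{-2/3}$, and let $nh\to\infty$.

### 4.1 Exponential lifetimes

Suppose that, given $Z=z$, both $T$ and $C$ are exponential, and let $\theta=\Pr(\delta=1|Z=z)$. Then $a(p)=m(0)p^\theta$ for $p\le1$, and the variance is finite exactly when $\theta>1/2$. Theorem 1 covers $h=o(n^{-1/3})$. Condition (6) gives the following larger ranges.

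| Uncensored proportion | Order of $\omega_n$ | Bandwidths satisfying (6) |
|---|---|---|
| $\theta>3/5$ | $n^{-2/5}$ | $h=o(n^{-1/5})$ |
| $\theta=3/5$ | $n^{-2/5}(\log n)^{3/5}$ | $h=o\{n^{-1/5}(\log n)^{-6/5}\}$ |
| $1/2<\theta<3/5$ | $n^{-2\theta/3}$ | $h=o(n^{4\theta/3-1})$ |

The range is larger in general. For any $q$ and $s$, the condition $a(p)=o(p^{1/2})$ implies $\omega_n^2=o(\varepsilon)$, so that $N\omega_n^2\to0$ whenever $nh^{q+s}$ is bounded.

### 4.2 Uniform lifetimes

In the distribution used for Theorem 1(II), $T$ is uniform on $(0,1)$ given $Z=z$, and $a(p)=p^{2/3}/2$ for $p\le1$. The GPLE satisfies (2) if and only if $nh^3\to0$. Since (7) holds, $m^*$ satisfies (2) whenever $nh^5\to0$. Its normal limit is therefore available with errors of order arbitrarily close to $n^{-2/5}$, compared with $n^{-1/3}$ for the GPLE.

## 5 Discussion

The bandwidth conditions that suffice for a conditional survival probability do not suffice for the conditional MRL. Part of the loss comes from using one bandwidth at all ages, and rule (4) removes it. Under (B3), the remaining loss is unavoidable and is measured by $\omega_n$.

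The results concern a fixed interior covariate value and a known $s\le2$. Higher smoothness would call for signed kernels, for which (3) need not be a survival function. We do not claim that (6) is necessary when (B3) fails. The finite sample performance of $m^*$ has not been studied here.

## Appendix

We use the following conditions, for fixed versions of the conditional distributions.

(B0) Given $Z$, the variables $T$ and $C$ are independent and positive, with continuous distributions. At $z$, we have $m(0)<\infty$, and $S(t)=0$ whenever $S_X(t)=0$.

(B1) $Z$ has a density on a ball of radius $r_0$ about $z$, and $f_Z(z)>0$. There are $s\in(0,2]$ and $L>0$ such that
$$|G(z+v)+G(z-v)-2G(z)|\le L|v|^s,\qquad|v|\le r_0,$$
for each of the functions $G(w)=f_Z(w)S_X(t|w)$ and $G(w)=f_Z(w)H(t|w)$, $t\ge0$.

(B2) $K$ is a bounded probability density that vanishes outside the unit ball, and $K(-v)=K(v)$.

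(B3) For some $\pi_0>0$, the function $\pi(x,w)=\Pr(\delta=1|X=x,Z=w)$ lies in $[\pi_0,1-\pi_0]$ whenever $|w-z|\le r_0$.

Condition (B0) makes the MRL identifiable, and does not require bounded support. Condition (B1) holds with $s=2$ if the derivatives in $z$ assumed in (A3) of McLain and Ghosh are bounded uniformly in $t$. No derivatives in $t$ are needed. Condition (B3) is used only in Theorem 3.

We write $\lesssim$ for an inequality up to a constant. In Lemmas 2 and 3 the constants depend only on $q,s,L,K$ and $f_Z(z)$. Let $\Lambda=-\log S$, so that $d\Lambda=dH/S_X$, and let $y_j=\inf\{t\ge0:S_X(t)\le2^{-j}\}$. Then $A(y_j)=a(2^{-j})$, and $A(t)\le a\{S_X(t)\}$ for $t<\tau$.

The estimators do not change when the weights are rescaled. From now on we use in $\hat R_b$ and $\hat H_b$ the weights
$$W_i(b)=K\{(Z_i-z)/b\}/\{nb^qf_Z(z)\}.$$

For a function $\xi(x,d)$, let $\|\xi\|$ be the sum over $d=0,1$ of the supremum norm and the total variation of $\xi(\cdot,d)$. Let $K_0$ be bounded and symmetric, and vanish outside the unit ball. Averaging over $v$ and $-v$, integrating by parts in $x$, and using (B1), we obtain for $b\le r_0$

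$$\Big|b^{-q}E\Big[K_0\Big(\frac{Z-z}b\Big)\xi(X,\delta)\Big]-f_Z(z)\Big(\int K_0\Big)E[\xi(X,\delta)|Z=z]\Big|\lesssim b^s\|\xi\|\sup|K_0|.\tag{9}$$

The next two lemmas concern a nonrandom schedule with all $b_j\le r_0$ and, for some $0\le\ell\le J$,

$$2^{-j-1}\le S_X(x_j)\le2^{1-j}\ \ (0\le j\le J),\qquad b_0=\dots=b_{\ell-1}=h,\qquad b_\ell\ge\dots\ge b_{J-1}.\tag{10}$$

Define

$$\alpha_j=\frac{2^j}{nb_j^q},\qquad\beta_j=2^jb_j^s,\qquad e_j=\alpha_j^{1/2}+\beta_j,\qquad e=\sum_{j<J}e_j.$$

We assume in both lemmas that $e$ is below a sufficiently small constant. Put $\Theta=\log(S/\hat S)$ and $dU_j=d\hat H_{b_j}-\hat R_{b_j}d\Lambda$. Increments of $\Theta$ within $I_j$ are understood to be computed from the factors of (3) in $I_j$. Finally, let

$$\Delta_j=2^j\sup_{x_j\le u\le x_{j+1}}\Big\{|\hat R_{b_j}(u)-S_X(u)|+\Big|\int_{x_j}^ud(\hat H_{b_j}-H)\Big|\Big\}.$$

**Lemma 2** *We have $E\Delta_j^2\lesssim e_j^2$. On $\Omega_j=\{\Delta_j\le1/8\}$, for $x_j\le t\le u\le x_{j+1}$,*

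$$|\Theta(u)-\Theta(t)|\lesssim\Delta_j+\alpha_j,\qquad\Theta(u)-\Theta(t)=\int_t^u\frac{dU_j}{S_X}+\rho_j(t,u),$$

*where $E[I_{\Omega_j}|\rho_j(t,u)|]\lesssim\alpha_j+\beta_j$ for each such $t,u$.*

*Proof* Drop the subscript $b_j$, and let $\zeta_i=W_i(b_j)I(X_i\ge x_j)$. By (9), $nE\zeta_1\lesssim2^{-j}$, and hence $nE\zeta_1^2\lesssim4^{-j}\alpha_j$. Also by (9), the bias contributes $O(\beta_j)$ to $\Delta_j$. For the centered part, symmetrize, condition on the data, order the observations by $X_i$, and apply Doob's inequality. This bounds its second moment by a multiple of $4^jnE\zeta_1^2\lesssim\alpha_j$, which proves the first claim.

On $I_j$ we have $2^{-j-2}\le S_X\le2^{1-j}$, so $\Lambda(I_j)\le\log8$. On $\Omega_j$, the function $\hat R$ is of exact order $2^{-j}$ on $I_j$, and $\hat H$ and $U_j$ have variation $O(2^{-j})$ there. There are almost surely no ties, so each jump $\Delta\hat H/\hat R$ is $O(\alpha_j)$, while the sum of these jumps is $O(1)$. Taking logarithms in (3) gives

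$$\Theta(u)-\Theta(t)=\int_t^u\frac{dU_j}{\hat R}+O(\alpha_j).$$

Now $dU_j=d(\hat H-H)-(\hat R-S_X)d\Lambda$, so integration by parts gives $\int_t^udU_j/S_X=O(\Delta_j)$. Since $1/\hat R-1/S_X=O(2^j\Delta_j)$, the bound on the increment of $\Theta$ follows. Expanding $1/\hat R$ to one more term,

$$\rho_j(t,u)=-\int_t^u\frac{\hat R-S_X}{S_X^2}\,d(\hat H-H)+O(\Delta_j^2+\alpha_j).$$

The last integral equals

$$\int_t^u\frac{E\hat R-S_X}{S_X^2}\,d(\hat H-H)+\int_t^u\frac{\hat R-E\hat R}{S_X^2}\,d(E\hat H-H)+\int_t^u\frac{\hat R-E\hat R}{S_X^2}\,d(\hat H-E\hat H).$$

On $\Omega_j$ the first term is $O(\beta_j)$ by (9). In the second, the integrand has supremum and variation $O(2^j)$, and $E\hat H-H=O(b_j^s)$ uniformly. It is therefore also $O(\beta_j)$.

The third term is a double sum $\sum_{i,l}Q_{il}$, where $i$ indexes the summands of $\hat R$ and $l$ those of $\hat H$. We have $|Q_{il}|\lesssim4^j(\zeta_i+E\zeta_i)(\zeta_l+E\zeta_l)$. The diagonal has expected absolute value $\lesssim4^jnE\zeta_1^2\lesssim\alpha_j$. For $i\ne l$, the variable $Q_{il}$ has conditional mean zero given either observation. Hence $E(\sum_{i\ne l}Q_{il})^2\le2n^2EQ_{12}^2\lesssim\alpha_j^2$. Since $e_j^2\lesssim\alpha_j+\beta_j$, the lemma follows. □

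Let $\bar A(u)=\int_u^{x_J}S$ and $A_j=\bar A(x_j)$, and put

$$r=A(x_J)+\sum_{j<J}A_j(\alpha_j+\beta_j)+\Big(\sum_{\ell\le j<J}A_j^2\alpha_j\Big)^{1/2}.$$

**Lemma 3** *There is an event $\Omega$ with $\Pr(\Omega^c)\lesssim e^{1/2}$ on which $\sum_j\Delta_j+\sup_{t<x_J}|\Theta(t)|\lesssim e^{1/2}$. For every $t<\tau$,*

$$E\big[I_\Omega\,S(t)|\hat m(t)-m(t)|\big]\lesssim\{V(t)/N\}^{1/2}+r.\tag{11}$$

*The first term on the right is omitted if $\ell=0$.*

*Proof* Take $\Omega=\{\sum_j\Delta_j\le e^{1/2}\}$. The first assertions follow from Lemma 2 and Markov's inequality. If $t\ge x_J$, then $\hat m(t)=0$ and $S(t)m(t)\le A(x_J)$. If $t<x_J$, then on $\Omega$

$$S(t)\{\hat m(t)-m(t)\}=-A(x_J)+\int_t^{x_J}S(u)\big[\exp\{\Theta(t)-\Theta(u)\}-1\big]du.$$

Expand the exponential to first order. By Lemma 2 and Minkowski's inequality, the expected absolute remainder on $\Omega$ is at most a multiple of $\sum_j(\int_{I_j}S)(\sum_{i\le j}e_i)^2$. Within each of the ranges $i<\ell$ and $i\ge\ell$, the number $\alpha_i$ at least doubles at each step. Therefore $(\sum_{i\le j}e_i)^2\lesssim\sum_{i\le j}(\alpha_i+\beta_i)$, and the remainder contributes $O(r)$.

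The term $\rho_j$ enters only for $u>x_j$, so these terms also contribute $O(r)$. By Fubini's theorem, what remains is $-\sum_jY_j$, where

$$Y_j=\int\gamma_j\,dU_j=\sum_iW_i(b_j)\xi_j(X_i,\delta_i).$$

Here $\gamma_j$ equals $\bar A/S_X$ on $I_j\cap(t,\infty)$ and zero elsewhere, and
$$\xi_j(X,\delta)=\delta\gamma_j(X)-\int_0^X\gamma_j\,d\Lambda.$$
The function $\xi_j$ vanishes for $X\le x_j$, has mean zero given $Z=z$, and satisfies $\|\xi_j\|\lesssim2^jA_j$. By (9), $|EY_j|\lesssim A_j\beta_j$. It remains to bound two variances.

For $\ell\le j\le l<J$, we have $W_1(b_j)|\xi_j|\lesssim\alpha_jA_j$ and $nE[W_1(b_l)|\xi_l|]\lesssim A_l$. Thus

$$nE|W_1(b_j)\xi_j\,W_1(b_l)\xi_l|\lesssim\alpha_jA_jA_l\le2^{-(l-j)/2}(A_j\alpha_j^{1/2})(A_l\alpha_l^{1/2}).$$

Summing gives $\operatorname{Var}(\sum_{j\ge\ell}Y_j)\lesssim\sum_{j\ge\ell}A_j^2\alpha_j\le r^2$.

For the other indices, let $\xi=\sum_{j<\ell}\xi_j$. The isometry for counting process martingales gives $E[\xi^2|Z=z]=\sum_{j<\ell}\int\gamma_j^2dH\le V(t)$. Applying (9) to $K^2$ and $\xi^2$,

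$$\operatorname{Var}\Big(\sum_{j<\ell}Y_j\Big)\lesssim\frac{V(t)}N+\frac{h^s}N\Big(\sum_{j<\ell}2^jA_j\Big)^2=\frac{V(t)}N+\Big(\sum_{j<\ell}A_j\alpha_j\Big)\Big(\sum_{j<\ell}A_j\beta_j\Big).$$

The last product is at most $r^2$, which proves (11). □

The next lemma reduces (2) to a bound in the tail.

**Lemma 4** *Assume (B0)–(B2), $V(0)<\infty$, $N\to\infty$ and $Nh^{2s}\to0$. Let $\hat m$ be the MRL function of a survival estimate that, for each $y<\tau$, agrees with $S^P$ on $[0,y]$ with probability tending to one. Then (2) holds provided that, for each $\eta>0$,*

$$\lim_{y\uparrow\tau}\limsup_n\Pr\{\sqrt N\,S(y)|\hat m(y)-m(y)|>\eta\}=0.\tag{12}$$

*Proof* Fix $y<\tau$. We first recall why the classical limit

$$\sqrt N(S^P/S-1)\to^d\sigma B\circ D\quad\text{in }\ell^\infty[0,y]\tag{13}$$

holds under our conditions. By (9), the bias of $(\hat R_h,\hat H_h)$ is $O(h^s)=o(N^{-1/2})$. After centering and multiplication by $\sqrt N$, this pair is an empirical process indexed by a fixed VC class of indicators times the envelope $h^{-q/2}K\{(Z-z)/h\}/f_Z(z)$. The envelope has bounded second moment and is uniformly $o(\sqrt n)$. By (9), the covariances converge, and the squared $L^2$ distance between the indices $t$ and $t'$ is $O(|S_X(t)-S_X(t')|+h^s)$. Theorem 2.11.22 of van der Vaart and Wellner (1996) therefore gives weak convergence.

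After division by $\hat R_h(0)$, the limit is $\sigma$ times that of the ordinary empirical process for a sample from the law of $(X,\delta)$ given $Z=z$. The product-limit map is Hadamard differentiable on $[0,y]$ because $S_X(y)>0$ (ibid., Examples 3.9.19 and 3.9.31). This yields (13).

For $t\le t_1<y$, define

$$m^y(t)=\frac{\int_t^yS^P+S^P(y)m(y)}{S^P(t)}.$$

By (13), the delta method and Fubini's theorem, $\sqrt N(m^y-m)$ converges in $\ell^\infty[0,t_1]$ to $\sigma S(t)^{-1}\int_t^yA\,d(B\circ D)$. Since $V(y)\to0$ as $y\uparrow\tau$, this process converges uniformly in probability to one with the law in (2). With probability tending to one,

$$\hat m(t)-m^y(t)=\frac{S^P(y)}{S^P(t)}\{\hat m(y)-m(y)\},\qquad t\le t_1.$$

By (12), $\sqrt N\sup_{t\le t_1}|\hat m-m^y|$ tends to zero in probability as first $n\to\infty$ and then $y\uparrow\tau$. This proves (2). □

*Proof of Theorem 1* (I) Choose $k\to\infty$ so slowly that $k/N\to0$ and $k^2\sqrt N\,a(2k/N)\to0$. This is possible because $a(p)=o(p^{1/2})$. In this proof, let $J$ be the largest integer with $2^{-J}\ge k/N$. Apply Lemma 3 with $x_j=y_j$ and $\ell=J$. Since $Nh^s\to0$, eventually $\beta_j\le\alpha_j=2^j/N$. Hence $e\lesssim k^{-1/2}$ and

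$$r\lesssim a(2k/N)+N^{-1}\sum_{j<J}2^{j/2}=o(N^{-1/2}).$$

Thus (12) holds for the GPLE cut off at $y_J$.

To restore the rest of the curve, choose $y'$ with $S_X(y')=1/(kN)$. By (9), the expected number of observations with $|Z_i-z|\le h$ and $X_i\ge y'$ is $O(k^{-1}+Nh^s)\to0$. The ratio $S/S_X$ is nondecreasing, so $S\ge S(y_J)/(2k^2)$ on $[y_J,y']$. With probability tending to one, therefore,

$$\int_{y_J}^\infty S^P\le2S(y_J)(y'-y_J)\le4k^2a(2k/N)=o(N^{-1/2}).$$

So (12) holds for $m^P$, and Lemma 4 applies.

(II) Let $Z$ be uniform on the unit ball and let $z=0$. Let $S_1$ be a smooth survival function that equals one on $[0,2]$ and has right endpoint 3. Set

$$S_X(t|w)=(1-|w|^s)(1-t)_+^3+|w|^sS_1(t).$$

Given $Z=w$, let $T$ and $C$ be independent with survival functions $S_X(\cdot|w)^{1/3}$ and $S_X(\cdot|w)^{2/3}$. Then $H=(1-S_X)/3$, and (B0) and (B1) hold. At $z=0$ we have $S(t)=(1-t)_+$, $a(p)=p^{2/3}/2$ for $p\le1$, and $V(0)=1/4$.

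All the variables are bounded and absolutely continuous, and $T$ and $X$ have the same endpoint for each $w$. For $s=2$, the functions $S_X$ and $H$ have bounded continuous derivatives up to order two in $(t,w)$. So for $q=1$ conditions (A0)–(A3) of McLain and Ghosh hold with $\mathcal Z=[-1/2,1/2]$.

Write $\eta=h^s$, and pass to a subsequence on which $N\eta$ is bounded away from zero. Let $k=\log(1/\eta)$, and let $J$ be the largest integer with $2^{-J}\ge k\eta$. Apply Lemma 3 with $x_j=y_j$ and $\ell=J$. Now $\alpha_j\lesssim\beta_j=2^j\eta$, so $e\to0$ and $r\lesssim(k\eta)^{2/3}$. For fixed $t<1$, the GPLE cut off at $y_J$ thus has error $O_P(\eta^{1/2})$. Adding only the area over $[1,2)$ gives

$$m^P(t)-m(t)\ge S^P(2-)-O_P(\eta^{1/2}).$$

Treating every observation in $(y_J,2)$ as a death can only reduce the product, so $S^P(2-)\ge S^P(y_J)\hat R_h(2)/\hat R_h(y_J)$. By Lemma 3, with probability tending to one, $S^P(y_J)\gtrsim(k\eta)^{1/3}$ and $\hat R_h(y_J)\lesssim k\eta$. Furthermore,

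$$E\hat R_h(2)=\eta\int|v|^sK(v)\,dv,\qquad\operatorname{Var}\hat R_h(2)\lesssim\eta/N\lesssim\eta^2.$$

By the Paley–Zygmund inequality, $\hat R_h(2)\gtrsim\eta$ with probability bounded away from zero. Hence $S^P(2-)\gtrsim\eta^{1/3}k^{-2/3}$ with probability bounded away from zero. This bound is of larger order than $\eta^{1/2}$, and $\eta^{1/2}\gtrsim N^{-1/2}$. □

*Proof of Lemma 1* We bound $e$ and $r$ for both $m^{**}$ and $m^*$. Using half of the sample changes only the constants in Lemma 3.

First apply that lemma to the pilot half, with knots $y_0,\dots,y_{J+1}$ and the constant bandwidth $n^{-1/(s+q)}$. Here $\alpha_j$ and $\beta_j$ are of order $\varepsilon2^j$, so $e\lesssim k^{-1/2}$. It follows that $\tilde R/S_X$ and $\tilde S/S$ tend to one in probability, uniformly on $[0,y_{J+1})$. Hence there is an event $\mathcal G$, determined by the pilot half and of probability tending to one, on which the knots satisfy (10) and $A_j/2\le\tilde A_j\le2A_j$ for all $j$. We condition on a pilot half in $\mathcal G$. The schedule is then nonrandom, and the $g_j$ are nonincreasing.

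Since $a$ is nondecreasing, (5) gives

$$a(p)\le(p/\varepsilon)^{1/\kappa}\omega_n\quad(p\ge\varepsilon),\qquad\varepsilon\sum_{j<J}2^ja(2^{1-j})^\kappa\le4\omega_n^\kappa.$$

Therefore $A(x_J)\le a(4k\varepsilon)\lesssim k^{1/\kappa}\omega_n$ and $\tilde\omega\lesssim\omega_n$.

Put $u_j=1+\tilde A_j/\tilde\omega$. By (4) and $\varepsilon2^J\le1/k$,

$$\sum_{j<J}\varepsilon2^ju_j^\kappa\lesssim1,\qquad A_j\lesssim\omega_nu_j,\qquad2^jg_j^s=\varepsilon2^ju_j^{\kappa-1},\qquad\frac{2^j}{ng_j^q}=\varepsilon2^ju_j^{\kappa-2}.\tag{14}$$

In particular $1\le u_j\lesssim(\varepsilon2^j)^{-1/\kappa}$, so all the bandwidths are $O(n^{-1/(2s+q)})$.

Because $b_j\le g_j$ for every $j$, (14) yields

$$\beta_j\lesssim(\varepsilon2^j)^{1/\kappa},\qquad\sum_{j<J}A_j\beta_j\lesssim\omega_n.$$

For $j\ge\ell$ it also yields $\alpha_j\lesssim\varepsilon2^j$ and $\alpha_j\lesssim\beta_j$, together with $\sum_{j\ge\ell}A_j^2\alpha_j\lesssim\omega_n^2$. For $j<\ell$ we have $\alpha_j\lesssim2^j/N$ and $2^j\le N^{1/4}$. Altogether, on $\mathcal G$,

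$$e\lesssim k^{-1/2}+N^{-3/8},\qquad r\lesssim k^{1/\kappa}\omega_n+m(0)N^{-3/4}.\tag{15}$$

For $m^{**}$ the terms involving $N$ are absent, and the lemma follows from (11). □

*Proof of Theorem 2* Since $\omega_n\gtrsim\varepsilon^{1/\kappa}=n^{-s/(2s+q)}$, the assumptions imply $k\varepsilon\to0$ and $Nh^{2s}\to0$. By (15), $e\to0$ and $\sqrt N\,r\to0$ uniformly on $\mathcal G$. As $V(y)\to0$ when $y\uparrow\tau$, inequality (11) gives (12) for each half.

Next we show that $\ell\to\infty$ uniformly on $\mathcal G$. Fix $j$. For large $n$,
$$2\tilde A_j\ge A(y_{j+2})-A(x_J),$$
which is bounded away from zero. Hence $u_j\gtrsim1/\omega_n$. The inequality $g_j\ge h$ is equivalent to $u_j\ge Nh^s$. It holds eventually, because
$$\omega_nNh^s=(\sqrt N\omega_n)(\sqrt Nh^s)\to0.$$
Also $2^j\le N^{1/4}$ eventually. Thus $\ell\to\infty$, and $x_\ell$ eventually exceeds any fixed $y<\tau$.

Lemma 4 now applies to each half, with $N/2$ in place of $N$. The two approximating processes $m^y$ in its proof are computed from disjoint halves and do not involve the schedules, so they are independent. The two normalized errors therefore converge jointly to independent copies of the limit in (2). Averaging them proves (2) for $m^*$.

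For the variance estimate, the uniform bounds of Lemma 3 give

$$\hat V=\{1+o_P(1)\}\int_0^{x_\ell}\frac{\bar A^2}{S_X^2}\,d\hat H_h.$$

The integrand has supremum and variation $O(4^\ell)=O(\sqrt N)$. Given the pilot half, (9) shows that the integral has mean $\int_0^{x_\ell}\bar A^2S_X^{-2}dH+O(\sqrt Nh^s)$. This tends to $V(0)$ by dominated convergence. Each summand of the integral is nonnegative and $O(N^{-1/2})$, so the conditional variance is $O(N^{-1/2})$. □

*Proof of Corollary 1* Since $a$ is bounded and $\kappa<2$, condition (7) gives $V(0)\le\int_0^1a(p)^2p^{-2}dp<\infty$. It also gives $\omega_n=O(n^{-s/(2s+q)})$. Hence $N\omega_n^2\lesssim(nh^{q+2s})^{q/(2s+q)}$, and Theorem 2 applies with the stated $k$. □

*Proof of Theorem 3* We use a two-point comparison, in the manner of Donoho and Liu (1991). The alternative perturbs many ranges of age at once, each over its own covariate window.

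Let $a_j=a(2^{-j})$, and now let $J$ be the largest integer with $2^{-J}\ge\varepsilon$. By monotonicity, $\omega_n^\kappa\asymp\varepsilon\sum_{j=0}^J2^ja_j^\kappa$. Fix $j_0\ge1$ with $y_{j_0-1}\ge t$. Group the indices $j_0\le j\le J$ according to the value of $\lfloor\log_2a_j\rfloor$, and let $\mathcal J$ consist of the largest index in each group. Within a group, the sum of $2^ja_j^\kappa$ is at most $2^{\kappa+1}$ times its last term. Discarding the indices $j<j_0$ changes the total by at most a constant factor. With $u_j=a_j/\omega_n$, we conclude that

$$\sum_{j\in\mathcal J}\varepsilon2^ju_j^\kappa\asymp1.\tag{16}$$

For $j\in\mathcal J$, put

$$d_j=\lambda(u_j/n)^{1/(s+q)},\qquad\eta_j=2^jd_j^s=\lambda^s\varepsilon2^ju_j^{\kappa-1}.$$

By (16), $d_j\lesssim n^{-1/(2s+q)}$ and $\eta_j\lesssim\lambda^s(\varepsilon2^j)^{1/\kappa}$. In particular $\sum\eta_j\lesssim\lambda^s$.

Choose smooth functions $\varphi$ and $\chi$ with values in $[0,1]$. Let $\varphi$ be symmetric, equal to one for $|v|\le1/2$ and zero for $|v|\ge1$. Let $\chi$ be nonzero and supported in $(1,2)$. Keep the law of $(X,Z)$, and replace $\pi$ by

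$$\pi_n(x,w)=\pi(x,w)+\sum_{j\in\mathcal J}\eta_j\,\varphi\Big(\frac{w-z}{d_j}\Big)\chi\{2^jS_X(x|z)\}.$$

For small $\lambda$, we have $\pi_n\in[\pi_0,1-\pi_0/2]$ when $|w-z|\le r_0$. For such $w$, write $\Lambda_X=-\log S_X(\cdot|w)$, and let $T$ and $C$ be conditionally independent with cumulative hazards $\int\pi_n\,d\Lambda_X$ and $\int(1-\pi_n)\,d\Lambda_X$. Leave the other conditional laws unchanged. This defines a distribution $P_n$ with the required observed law, and it satisfies (B0).

To check (B1), note that the change in $f_Z(w)H(x|w)$ is $\sum_j\eta_j\varphi\{(w-z)/d_j\}G_j(w)$, where

$$G_j(w)=f_Z(w)\,E\big[\chi\{2^jS_X(X|z)\}I(X\le x)\mid Z=w\big].$$

We have $G_j(z)\lesssim2^{-j}$. By (B1) and integration by parts, $|G_j(z+v)+G_j(z-v)-2G_j(z)|\lesssim|v|^s$. Since $\varphi$ is symmetric, the second difference of the change is at most a multiple of

$$|v|^s\sum_{j\in\mathcal J}\eta_j+\sum_{j\in\mathcal J:\,d_j<2|v|}d_j^s\lesssim|v|^s.$$

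The last step uses the fact that the $a_j$, $j\in\mathcal J$, lie in distinct dyadic intervals. Multiplying $\chi$ by a small constant, independent of $n$ and $\lambda$, gives (B1) with $2L$.

The perturbations have disjoint supports in $x$. By (9) and $\eta_j\le1$, the support of the $j$th has probability $\lesssim d_j^q(2^{-j}+d_j^s)\lesssim d_j^q2^{-j}$. By (B3), $n$ times the chi-square divergence for one observation is therefore at most a multiple of

$$n\sum_{j\in\mathcal J}\eta_j^2d_j^q2^{-j}=\lambda^{2s+q}\sum_{j\in\mathcal J}\varepsilon2^ju_j^\kappa\lesssim\lambda^{2s+q}.$$

This bounds the Kullback–Leibler divergence of the samples. Pinsker's inequality gives the second part of (8).

At $z$ we have $S_n=S\exp(-\Gamma_n)$, where

$$\Gamma_n(u)=\sum_{j\in\mathcal J}\eta_j\int_0^u\chi(2^jS_X)\,d\Lambda_X.$$

This function vanishes on $[0,t]$ and is $O(\lambda^s)$, so $S/2\le S_n\le S$ for small $\lambda$. For $u\ge y_j$, its $j$th term equals $\eta_j\int_1^2\chi(v)v^{-1}dv$. Hence

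$$m(t)-m_n(t)\gtrsim\int_t^\tau S\,\Gamma_n\gtrsim\sum_{j\in\mathcal J}\eta_ja_j=\lambda^s\omega_n\sum_{j\in\mathcal J}\varepsilon2^ju_j^\kappa.$$

Together with (16), this completes the proof of (8).

For (I), pass to a subsequence on which $\sqrt N\omega_n\ge c_0>0$. Suppose that an estimator $\bar m$ has the stated limit under both $P$ and $P_n$. By (8),

$$P_n\{\bar m\le m_n(t)\}\le P\big[\sqrt N\{\bar m-m(t)\}\le-cc_0\lambda^s\big]+c'\lambda^{s+q/2}.$$

The left side tends to $1/2$. Since $0<\Phi(t)<\infty$, the limit of the right side is at most $1/2-c''\lambda^s+c'\lambda^{s+q/2}$, where $c''>0$ depends on neither $\lambda\le1$ nor the estimator. This is a contradiction for small $\lambda$.

For (II), we repeat the proof of Theorem 2 under $P_n$. The constants in Lemmas 2 and 3 are uniform in $n$, and $S_X$ is unchanged. The quantities $A$, $a$ and $\omega_n$ change by at most a factor of two, and the variance function of $P_n$ is at most $V/\pi_0$. Thus (15), (12) and $\ell\to\infty$ remain valid. On a fixed interval $[0,y]$, only boundedly many perturbations act. They change $H$ and $S$ by $O(n^{-s/(2s+q)})=o(N^{-1/2})$, so (13) holds with $S_n$ in place of $S$ and the same limit. Finally, $m_n(y)\to m(y)$ by dominated convergence. The remaining steps of Lemma 4 and the averaging of the two halves are unchanged. □
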